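# Superposition at a Cognitive Relay Can Lose a Factor $K^{1-o(1)}$ in the $K$-User Interference Channel

Claude

*Autonomous unpublished manuscript*

*Abstract*—A cognitive relay knows all the messages of an interference channel. The standard way to use it is to encode each message separately and transmit the sum. We show that the worst-case loss in sum-rate of this architecture is a factor $K^{1-o(1)}$ for $K$ single-antenna users, which is the largest possible exponent. This holds for the Gaussian channel and for its high SNR deterministic approximation, with arbitrary nonlinear codebooks of any length. The loss persists if the relay may also add the encoded messages in any finite abelian group, of rate comparable to its link capacity, and remodulate the result. The channels are specially constructed, and their strong cross gains grow with the SNR. The proof builds zero-one matrices of real rank at most $K^{\epsilon}$ whose index coding problems have nonlinear codes of length at most $K^{\epsilon}$. These matrices also separate nonlinear index codes from all additive ones, and index coding from topological interference management, by a factor $K^{1-o(1)}$. A second example, with two antennas at the relay and at two destinations, shows that superposition already loses degrees of freedom with five users.

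## I. Introduction

In the interference channel with a cognitive relay (IFC-CR), several source-destination pairs share a medium with one extra transmitter that knows every message in advance. Rini, Tuninetti and Devroye [1] found a simple way for this relay to help two users at once: it computes the signal that cancels each interferer and sends the sum of the two signals. They raised the question of how far the idea extends.

A relay of this kind never uses its *joint* knowledge of the messages. It could be replaced by co-located transmitters that know one message each. If such relays were always approximately optimal, cognitive relaying would reduce to coding for a multi-antenna interference channel. We determine the exponent of the worst-case loss in this reduction.

**Past work.** Early achievable regions for the IFC-CR appear in [2], [3], and general outer bounds in [1], [4]. For two users, capacity is known in very strong interference [4] and to within a constant gap in several other regimes [5], [6]. For $K$ users, the degrees of freedom were studied in [7], [8] by means of linear neutralization and alignment. Every linear scheme is a superposition in the above sense. Superposition also allows lattice and digit-structured codebooks, which can achieve more degrees of freedom than linear beamforming [9].

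The closest results come from network coding [10] and index coding [11]. Lubetzky and Stav [12] proved a gap of $K^{1-\epsilon}$ between binary linear and general index codes, and a gap of $K^{1/2-\epsilon}$ against scalar linear codes over every field. Their good codes are linear over another field, or are concatenations of linear codes, so they are still sums of separately encoded messages. Blasiak, Kleinberg and Lubetzky [13] nested codes of different characteristics and obtained a polynomial gap, with a small exponent, against vector linear codes over any field. These converses rely on linearity and do not cover sums of arbitrary codebooks. Jafar [14] showed that index coding gives an outer bound for topological interference management, and that the two problems are equivalent under linear coding.

**Contributions.** In this paper, we:

1) derive a rank outer bound for relays that add separately encoded messages, over the air or in a finite abelian group (Th. III.1);
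2) construct, for every $\epsilon>0$ and all large $K$, a $K\times K$ zero-one matrix whose real rank and nonlinear index code length are both at most $K^\epsilon$ (Th. IV.1);
3) conclude that, in the worst case over single-antenna channels, joint encoding multiplies the sum-rate of superposition by $K^{1-o(1)}$ (Th. IV.2);
4) obtain the same worst-case factor between nonlinear and additive index codes, and between index coding and topological interference management (Corollary IV.3);
5) give a five-user multi-antenna channel, with gains in $\{0,\pm1\}$, on which superposition loses degrees of freedom (Th. III.2 and Th. IV.4).

**Organization.** Section II defines the channels and the classes of relays. Section III states the outer bounds, Section IV gives the jointly encoded schemes that exceed them, and Section V concludes. Complete proofs are in the Appendix.

## II. Channel model, notation and definitions

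Logarithms are in base 2, and $\mathsf C(x)=\frac12\log(1+x)$. Ranks are over the reals unless stated otherwise, and $\otimes$ is the Kronecker product.

There are $K$ independent uniform messages $W_k\in\{1,\dots,2^{NR_k}\}$. Source $k$ sends $X_k^N(W_k)$, the relay sends $X_c^N(W_1,\dots,W_K)$, and destination $k$ decodes $W_k$ from $Y_k^N$. Achievability is defined by vanishing average error probability. The *Gaussian* IFC-CR is
$$Y_k=\sum_{j=1}^K h_{kj}X_j+h_{kc}X_c+Z_k, \tag{1}$$
with real gains, independent standard Gaussian noises, and average power at most $P$ for each input. The *high SNR* IFC-CR, as in [1], [15], is
$$Y_k=\bigoplus_{j=1}^K \boldsymbol S^{m-n_{kj}}X_j\oplus \boldsymbol S^{m-n_{kc}}X_c. \tag{2}$$
Here $m$ is the largest link strength, the inputs lie in $\mathbb F_2^m$, and $\boldsymbol S$ is the down-shift matrix.

A relay is *additive of width $L$* if
$$X_c^N=\sum_{j=1}^K f_j(W_j)+\varphi\Big(\sum_{j=1}^K g_j(W_j)\Big). \tag{3}$$
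The maps $g_j$ take values in a finite abelian group $\Gamma$ with $|\Gamma|\le 2^{NL}$. The maps $f_j$ and $\varphi$ take values in the space of input sequences, with the addition of the channel. In the Gaussian case the first sum must also obey the power constraint. The group and all the maps are otherwise arbitrary and may depend on $N$. The sources and destinations are unrestricted.

A *superposition relay* is the case $L=0$, that is, $X_c^N=\sum_jf_j(W_j)$. The second term in (3) allows linear network coding followed by any channel encoder, as well as modulo-lattice addition with nested lattices. General Gel'fand–Pinsker binning need not have the form (3) with small $L$.

We write $\Sigma^*$ for the sum capacity, and $\Sigma_L$ for the supremum of the sum-rates achievable with additive relays of width $L$.

A square matrix $A$ with nonzero diagonal entries defines an index coding problem. Receiver $k$ wants the bit $w_k$ and knows every bit $w_j$ with $A_{kj}=0$. We let $\ell(A)$ be the least number of bits, computed from all the $w_j$ by any function, whose broadcast lets every receiver decode without error. Applying the code bit by bit serves $b$-bit messages with $b\,\ell(A)$ bits. A *pattern* is a square zero-one matrix with unit diagonal.

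## III. Outer bounds for additive relays

We first give a bound for any number of users. We then give a bound of a different kind for one five-user channel.

### A. A rank bound

**Theorem III.1.** *Let $M$ be a $K\times K$ pattern of rank $r$.*

*a) Suppose that in (1) all $|h_{kc}|\le1$, and that there are numbers $t_j\in[-1,1]$ with $h_{kj}=t_jh_{kc}$ whenever $M_{kj}=1$. Then*
$$\Sigma_L\le r\big(\mathsf C(4K^2P)+L\big). \tag{4a}$$

*b) Suppose that in (2) all $n_{kc}=n$, and that $n_{kj}=n$ whenever $M_{kj}=1$. Then*
$$\Sigma_L\le r(n+L). \tag{4b}$$

*The links with $M_{kj}=0$ are arbitrary in both cases.*

*Proof:* A genie gives destination $k$ the messages $W_j$ with $M_{kj}=0$. Since the relay is additive, their contributions can be removed. What remains at the $K$ destinations is $M$ applied to a vector of separately encoded messages, and this has only $r$ dimensions. See Appendix A. ∎

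**Remark 1:** *The hypothesis says that source $j$ and the relay act as a single input at every destination $k$ with $M_{kj}=1$. For two users this is the degenerate case singled out in [1, Appendix E].*

**Remark 2:** *For linear codes, rank arguments such as those of [12], [16] allow matrices with arbitrary entries, because scaling an interferer does not move it out of its subspace. An arbitrary codebook has no such invariance: the genie can only keep an interferer or remove it. This is why we need a zero-one matrix. Its real rank then controls all abelian groups at once.*

### B. A bound for a five-user channel

Let the relay have two inputs $U,V$, each of power at most $P$, and let destinations 1 and 2 have two antennas:
$$
\begin{aligned}
Y_1&=(U-V+Z_1,\ X_2+Z_1'), & Y_3&=X_3+U+Z_3,\\
Y_2&=(U-V+Z_2,\ X_1+Z_2'), & Y_4&=X_4+V+Z_4,\\
&& Y_5&=X_5+U+V+Z_5.
\end{aligned} \tag{5}
$$
The sources have power at most $P$, and the noises are independent standard Gaussians.

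**Theorem III.2.** *There is an absolute constant $\kappa_0$ such that all rates achievable on (5) with a superposition relay satisfy*
$$3R_1+3R_2+4R_3+4R_4+2R_5\le 10\,\mathsf C(P)+\kappa_0. \tag{6}$$

*Proof:* High rates for users 3, 4 and 5 force the parts of $U$, $V$ and $U+V$ that carry $W_1,W_2$ to have low entropy. For a sum of two independent signals, this limits the entropy that each signal contributes to $U-V$. See Appendix B. ∎

## IV. Exceeding the outer bounds with joint encoding

### A. Patterns of low rank with short codes

The following construction is the core of the paper.

**Theorem IV.1.** *For every $\epsilon>0$ and all sufficiently large $K$, there is a $K\times K$ pattern $M$ with*
$$\operatorname{rank}M\le K^\epsilon,\qquad \ell(M)\le K^\epsilon. \tag{7}$$

*Proof:* The full argument is in Appendix C. It has three steps.

*One prime.* For each prime $p$, the construction of Frankl and Wilson [17], used in related ways in [18] and [12], gives an integer matrix of low real rank with a short code over $\mathbb F_p$. After scaling, its diagonal is a power of $p$.

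*Several primes.* We nest the codes of several primes, as in [13]. Bézout's identity then gives a low-rank integer matrix with unit diagonal that the nested code serves. Its entries can be placed in an interval $[-c,1]$, where $c$ does not depend on the size of the matrix.

*Zero-one entries.* This is the main new step. We tensor the integer matrix with $c$ copies of a pattern already constructed, and cancel the negative entries with $c$ correction terms. In each correction, one copy of the pattern is replaced by the all-ones matrix. The rank saved by that replacement pays for the correction. The result is a larger pattern, and iterating makes the ratio of log-rank to log-size as small as required. ∎

### B. Example I: $K$ single-antenna users

**Theorem IV.2.** *Fix $\epsilon>0$. The following hold for all $K$ above a threshold that depends only on $\epsilon$.*

*a) For every $P\ge1$ there is a Gaussian IFC-CR, with all direct and relay gains equal to 1 and all cross gains equal to 1 or to a number $a=a(K,P)$, on which the rates $R_1=\dots=R_K=K^{-\epsilon}\mathsf C(P)$ are achievable, while*
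$$\Sigma_L\le K^\epsilon\big(\mathsf C(P)+L\big)\quad\text{for all }L\ge0.$$

*b) For every $n\ge1$ there is a high SNR IFC-CR, with all direct and relay links of strength $n$ and all cross links of strength $n$ or $(K+2)n$, on which the rates $R_1=\dots=R_K=K^{-\epsilon}n$ are achievable, while*
$$\Sigma_L\le K^\epsilon(n+L)\quad\text{for all }L\ge0.$$

*Moreover, every channel (1) or (2) satisfies $\Sigma^*\le K\Sigma_0$. Hence, in either model, the supremum of $\Sigma^*/\Sigma_0$ over $K$-user channels with $\Sigma_0>0$ is $K^{1-o(1)}$.*

*Proof:* The strong links are placed at the zeros of a pattern from Th. IV.1. Each destination decodes its strong interferers, and the relay broadcasts the short nonlinear index code. The converse is Th. III.1. See Appendix D. ∎

**Remark 3:** *The Gaussian gap does not need finely tuned nonzero gains. Delete the links with $M_{kj}=1$, including the direct links, and take any relay gains in $[1/2,1]$ and any strong gains of modulus at least $a$. Th. III.1 applies with $t_j=0$, and the scheme loses only a constant factor.*

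The construction also has consequences beyond the IFC-CR. Call an index code *additive* if it broadcasts $\sum_jg_j(w_j)$ for some maps $g_j$ into a finite abelian group $\Gamma$. This class contains vector linear codes over every finite field and linear codes over every finite module. It also contains all schemes that split the messages among several such codes.

**Corollary IV.3.** *Let $M$ satisfy (7), and let the messages have $b\ge1$ bits each.*

*a) The index coding problem of $M$ has a code of length at most $K^\epsilon b$. Every zero-error additive code has length $\log|\Gamma|\ge K^{1-\epsilon}b$.*

*b) The Gaussian interference channel $Y=MX+Z$, without a relay, has at most $K^\epsilon$ sum degrees of freedom. The same bound therefore holds for topological interference management with connectivity $M$, where one scheme must work for all admissible gains, including equal ones. The index coding outer bound of [14] for this topology is at least $K^{1-\epsilon}$.*

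*Proof:* The short code is the bitwise use of the code in (7). For an additive code, $w_k$ is determined by $\sum_jM_{kj}g_j(w_j)$, since the known messages can be set to any fixed values. By (8) in Appendix A, the vector of these sums takes at most $|\Gamma|^{\operatorname{rank}M}$ values. Hence $Kb\le K^\epsilon\log|\Gamma|$, which proves a). Part b) follows from (4a) with a silent relay, and from a). ∎

### C. Example II: five users

**Theorem IV.4.** *On the channel (5), joint encoding achieves, as $P\to\infty$,*
$$R_1=R_2=\mathsf C(P)-O(1),\qquad R_3=R_4=R_5=\frac{2}{3\log3}\,\mathsf C(P)-O(1).$$
*At these rates the left side of (6) is at least $10.2\,\mathsf C(P)-O(1)$. Superposition relays therefore achieve a strictly smaller degrees of freedom region.*

*Proof:* The relay encodes $W_1\oplus W_2$ with ternary digit pairs drawn from $\{(0,0),(1,0),(0,1)\}$. This is Ruzsa's example for the sums-differences problem, reported in [19]. The signal $U-V$ has full entropy, while $U$, $V$ and $U+V$ do not. See Appendix E. ∎

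## V. Conclusions

Joint knowledge of the messages can account for almost all of the benefit of a cognitive relay. On some single-antenna channels it gives every user a fraction $K^{-\epsilon}$ of the link capacity, while relays that add separately encoded messages stay within a factor $K^{\epsilon}$ of time division. An approximate capacity result for all $K$-user IFC-CRs must therefore go beyond superposition.

These are worst-case statements, and the threshold on $K$ in our proof is very large. We do not determine the smallest number of users for which superposition loses degrees of freedom; with multiple antennas it is at most five. We also leave open whether a polynomial loss can occur with single antennas and gains that stay fixed as $P\to\infty$.

## Appendix

### A. Proof of Theorem III.1

The rows of $M$ generate a subgroup of $\mathbb Z^K$ that is free of rank $r$. Expanding the rows in a basis of this subgroup writes $M$ as the product of a $K\times r$ and an $r\times K$ integer matrix. Hence, for every finite abelian group $\Gamma$,
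$$\big|\{Mg:\ g\in\Gamma^K\}\big|\le|\Gamma|^r. \tag{8}$$

*Gaussian channel.* Let $J_k=\{j:M_{kj}=0\}$, and note that $k\notin J_k$. Define
$$\bar X_j=t_jX_j^N+f_j(W_j),\qquad \widetilde Y_k=h_{kc}\sum_jM_{kj}\bar X_j+Z_k^N,\qquad G_k=\sum_jM_{kj}g_j(W_j).$$
By (1) and (3),
$$Y_k^N=\widetilde Y_k+\sum_{j\in J_k}\big(h_{kj}X_j^N+h_{kc}f_j(W_j)\big)+h_{kc}\,\varphi\Big(G_k+\sum_{j\in J_k}g_j(W_j)\Big).$$
Thus $Y_k^N$ is a function of $(\widetilde Y_k,G_k,W_{J_k})$. Also, $W_{J_k}$ is independent of $(W_k,\widetilde Y_k,G_k)$. Fano's inequality gives
$$N(R_k-\epsilon_N)\le I(W_k;\widetilde Y_k,G_k),$$
where $\epsilon_N\to0$. Write $W,\widetilde Y,G$ for the $K$-tuples. By independence of the messages and by (8),
$$N\sum_k(R_k-\epsilon_N)\le I(W;\widetilde Y,G)\le I(W;\widetilde Y)+H(G)\le I(W;\widetilde Y)+rNL. \tag{9}$$

For a random vector $\xi$, let $\operatorname{Var}\xi=\mathbb E\|\xi-\mathbb E\xi\|^2$. Independence and the power constraints give $\sum_j\operatorname{Var}f_j(W_j)\le NP$. Hence
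$$\sum_j\operatorname{Var}\bar X_j\le2(K+1)NP\le4KNP.$$
The $\bar X_j$ are independent, so the noiseless part of $\widetilde Y$ has total variance at most $4K^2NP$. It lies in a fixed subspace of dimension at most $rN$. Projecting on a subspace of dimension $rN$ that contains it, and using the Gaussian maximum entropy bound, we get
$$I(W;\widetilde Y)\le rN\,\mathsf C(4K^2P/r)\le rN\,\mathsf C(4K^2P).$$
Together with (9), this proves (4a).

*High SNR channel.* Let $\bar X_j=\boldsymbol S^{m-n}(X_j^N\oplus f_j(W_j))$, with the shift applied at each channel use, and let $\widetilde Y_k=\bigoplus_jM_{kj}\bar X_j$. The derivation of (9) is unchanged. All the $\bar X_j$ lie in one group of order $2^{Nn}$. By (8), $H(\widetilde Y)\le rNn$, which proves (4b). ∎

### B. Proof of Theorem III.2

We use the entropic sum-difference inequality [20], [21]. For independent, finitely valued random variables $\xi,\eta$ in an abelian group,
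$$H(\xi-\eta)\le3H(\xi+\eta)-H(\xi)-H(\eta). \tag{10}$$

**Lemma 1.** *Let $(U_1,V_1)$ and $(U_2,V_2)$ be independent pairs of finitely valued random variables in an abelian group. Put $\rho_i=H(U_i-V_i)$ and*
$$\alpha=H(U_1+U_2),\qquad\beta=H(V_1+V_2),\qquad\gamma=H(U_1+V_1+U_2+V_2).$$
*Then $3(\rho_1+\rho_2)\le4\alpha+4\beta+2\gamma$.*

*Proof:* Let $(U_1',V_1')$ be a copy of $(U_1,V_1)$, independent of both pairs. Set
$$T_1=U_2+U_1,\qquad T_2=V_2-V_1,\qquad T_3=U_2+V_2+U_1'+V_1'.$$
The variable $D=T_1+T_2-T_3=(U_1-V_1)-(U_1'+V_1')$ is a difference of independent terms, so $H(D)\ge\rho_1$. It is a function of $(T_1,T_2,T_3)$, and also of $(U_1,V_1,U_1',V_1')$. Therefore
$$
\begin{aligned}
\alpha+H(T_2)+\gamma&\ge H(T_1,T_2,T_3)\\
&\ge H(D)+H(T_1,T_2\mid U_1,V_1,U_1',V_1')\\
&=H(D)+H(U_2,V_2)\ \ge\ \rho_1+\rho_2.
\end{aligned}
$$
Applying (10) to $T_2$ gives
$$\rho_1+\rho_2\le\alpha+3\beta+\gamma-H(V_1)-H(V_2).$$
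Exchanging the roles of $U$ and $V$ gives
$$\rho_1+\rho_2\le3\alpha+\beta+\gamma-H(U_1)-H(U_2).$$
Add the two inequalities and use $H(U_i)+H(V_i)\ge\rho_i$. ∎

To pass to the Gaussian channel, let $\xi\in\mathbb R^N$ and $\hat\xi\in\mathbb Z^N$ be finitely valued with $\|\xi-\hat\xi\|_\infty\le2$. Let $Z$ be an independent standard Gaussian vector. Then
$$h(\xi+Z)-h(Z)=H(\hat\xi)-H(\hat\xi\mid\xi+Z)+I(\xi;\xi+Z\mid\hat\xi).$$
The last term lies between $0$ and $N\mathsf C(4)$. Each coordinate of $\hat\xi$ differs from the rounded coordinate of $\xi+Z$ by an integer variable with bounded second moment, and hence bounded entropy. So there is an absolute constant $\kappa$ with
$$\big|h(\xi+Z)-h(Z)-H(\hat\xi)\big|\le\kappa N. \tag{11}$$

A superposition relay sends $\sum_j(u_j,v_j)$, where $u_j,v_j\in\mathbb R^N$ depend only on $W_j$. For $i=1,2$, let $U_i,V_i$ be the nearest-integer roundings of $u_i,v_i$, and use the notation of Lemma 1. By Fano's inequality and (11),
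$$N(R_1-\epsilon_N)\le I(W_1;Y_1^N\mid W_2,\dots,W_5)=h(u_1-v_1+Z)-h(Z)\le\rho_1+\kappa N.$$
The same holds for user 2 with $\rho_2$. For user 3,
$$
\begin{aligned}
N(R_3-\epsilon_N)&\le h(Y_3^N)-h(Y_3^N\mid W_3,W_4,W_5)\\
&=h(Y_3^N)-h(u_1+u_2+Z)\ \le\ N\mathsf C(9P)-\alpha+\kappa N.
\end{aligned}
$$
The same holds for users 4 and 5, with $\beta$ and $\gamma$ in place of $\alpha$. Weight the five bounds by $3,3,4,4,2$ and apply Lemma 1. The left side of (6) is then at most $10\,\mathsf C(9P)+16\kappa$. Since $\mathsf C(9P)\le\mathsf C(P)+\log3$, the theorem follows. ∎

### C. Proof of Theorem IV.1

We begin with three properties of the code length. The third is the product construction of [13].

**Lemma 2.** *For matrices with nonzero diagonal entries:*

*i) If the support of $A'$ is contained in that of $A$, then $\ell(A')\le\ell(A)$.*

*ii) Passing to a principal submatrix does not increase $\ell$.*

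*iii) Let $A'$ be a block matrix whose $(u,v)$ block is zero whenever $A_{uv}=0$, and whose diagonal blocks have code length at most $\ell'$. Then $\ell(A')\le\ell(A)\ell'$. In particular, $\ell(A\otimes B)\le\ell(A)\ell(B)$.*

*Proof:* In i), the receivers only gain side information. In ii), set the deleted messages to zero.

For iii), encode the messages of each block $u$ into an $\ell'$-bit word $z_u$, using the code of the $u$-th diagonal block. Then apply the code of $A$, bit by bit, to the words $z_u$. A receiver in block $u$ knows all the messages of each block $v$ with $A_{uv}=0$, so it can compute those words $z_v$. It therefore recovers $z_u$, and then its own message. ∎

**Lemma 3 (one prime).** *For every prime $p$ there is a constant $c_p$ with the following property. For every $Q\ge1$ there is a $Q\times Q$ integer matrix $F_p$, with all diagonal entries equal to $p^{p-1}$ and all entries of modulus at most $c_p$, such that*
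$$\operatorname{rank}F_p\le c_pQ^{1/(p+1)},\qquad\ell(F_p)\le c_pQ^{1/(p+1)}.$$

*Proof:* Let $s=p^2-1$ and $\nu=\lceil Q^{1/s}\rceil$. Index rows and columns by $\{1,\dots,\nu\}^s$, and let $d(k,j)$ be the Hamming distance.

A polynomial of degree at most $p-1$ in $d(k,j)=s-\sum_i1_{\{k_i=j_i\}}$ is a linear combination of the matrices $\prod_{i\in I}1_{\{k_i=j_i\}}$ with $|I|\le p-1$. Each of these has rank $\nu^{|I|}$. Over any field, such a polynomial therefore defines a matrix of rank at most
$$2^s\nu^{p-1}\le2^{s+p-1}Q^{1/(p+1)}. \tag{12}$$

Let $(F_p)_{kj}=\pi(d(k,j))$, where
$$\pi(d)=\frac1{(p-1)!}\prod_{i=1}^{p-1}(ip-d).$$
These values are integers. Indeed, $p$ is invertible modulo $(p-1)!$, so $d\equiv pe$ for some integer $e$. The product is then congruent to $p^{p-1}\prod_{i=1}^{p-1}(i-e)$, and a product of $p-1$ consecutive integers is divisible by $(p-1)!$.

We have $\pi(0)=p^{p-1}$. The entries are bounded in terms of $p$ alone, because $0\le d\le s$. The rank is bounded by (12). Finally, $(F_p)_{kj}=0$ exactly when $d(k,j)$ is a nonzero multiple of $p$.

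For the code, regard the message bits as elements of $\mathbb F_p$. The matrix with entries $1-d(k,j)^{p-1}$ over $\mathbb F_p$ has rank bounded by (12). Broadcast the inner products of the message vector with a basis of its row space, using $\lceil\log p\rceil$ bits for each. By Fermat's theorem, receiver $k$ can compute
$$\sum_{j:\ p\,\mid\,d(k,j)}w_j\pmod p.$$
It knows every term except $w_k$, so it decodes. Since $\nu^s\ge Q$, a principal $Q\times Q$ submatrix has all the stated properties. ∎

**Lemma 4 (several primes).** *For every $\delta>0$ there is an integer $c\ge1$ with the following property. For every $q\ge1$ there is a $q\times q$ integer matrix $B$, with unit diagonal and entries in $[-c,1]$, such that*
$$\operatorname{rank}B\le cq^\delta,\qquad\ell(B)\le cq^\delta.$$

*Proof:* Fix an integer $t\ge\max\{2,4/\delta\}$ and distinct primes $p_1,\dots,p_t\ge t$. Then $\sum_i1/(p_i+1)\le1$. All implied constants below depend only on these choices, and not on $q$.

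Let $Q=\lceil q^{1/t}\rceil$ and take the $Q\times Q$ matrices of Lemma 3. Put $F=F_{p_1}\otimes\dots\otimes F_{p_t}$. By Lemma 2, $\ell(F)=O(Q)$.

Let $F^{(i)}$ be the same product with its $i$-th factor replaced by the identity matrix. Its support is contained in that of $F$, its entries are $O(1)$, and its rank is $O(Q^2)$. Its diagonal entries all equal
$$D_i=\prod_{l\ne i}p_l^{\,p_l-1}.$$
No prime divides all the $D_i$. Hence there are integers $b_i$, independent of $q$, with $\sum_ib_iD_i=1$. The matrix $A=\sum_ib_iF^{(i)}$ has unit diagonal, entries $O(1)$, rank $O(Q^2)$, and support contained in that of $F$.

Now put
$$B_{uv}=2A_{uv}-A_{uv}^2=1-(A_{uv}-1)^2.$$
The matrix $B$ has unit diagonal, its entries are bounded integers not exceeding 1, and it vanishes wherever $A$ does. The entrywise square of $A$ is a submatrix of $A\otimes A$, so $\operatorname{rank}B=O(Q^4)$. Also, $\ell(B)\le\ell(F)=O(Q)$.

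We have $Q^t\ge q$ and $Q^4\le16q^\delta$. A principal $q\times q$ submatrix proves the lemma for a sufficiently large $c$. ∎

**Lemma 5 (zero-one entries).** *Let $B$ be a $q\times q$ integer matrix with unit diagonal and entries in $[-c,1]$, where $c\ge1$ is an integer. Let $M$ be a $K\times K$ pattern of rank at most $r$. Then there is a pattern $M'$ of size $qK^c$ with*
$$\operatorname{rank}M'\le(\operatorname{rank}B)\,r^c+cq\,r^{c-1},\qquad\ell(M')\le\ell(B)\,\ell(M)^c.$$

*Proof:* Let $T=M^{\otimes c}$. For $i=1,\dots,c$, let $T_i$ be the same product with its $i$-th factor replaced by the $K\times K$ all-ones matrix. Let $E_i$ be the $q\times q$ matrix with entries $1_{\{B_{uv}\le-i\}}$. Define
$$M'=B\otimes T+\sum_{i=1}^cE_i\otimes T_i. \tag{13}$$
An entry of $M'$ in block $(u,v)$ has the form
$$B_{uv}\prod_{l=1}^c\mu_l+\sum_{i=1}^c(E_i)_{uv}\prod_{l\ne i}\mu_l,$$
where $\mu_1,\dots,\mu_c\in\{0,1\}$ are entries of $M$. There are three cases.

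- If all $\mu_l=1$, the entry is $B_{uv}+|\{i:B_{uv}\le-i\}|=\max\{B_{uv},0\}$, which is 0 or 1.
- If exactly one $\mu_i$ is zero, the entry is $(E_i)_{uv}$, which is 0 or 1.
- If two or more of the $\mu_l$ are zero, the entry is 0.

Since $B_{uu}=1$ and $(E_i)_{uu}=0$, every diagonal block equals $T$. So $M'$ is a pattern.

If $B_{uv}=0$, then all $(E_i)_{uv}=0$ and the block $(u,v)$ vanishes. Lemma 2 now gives $\ell(M')\le\ell(B)\ell(T)\le\ell(B)\ell(M)^c$.

The rank bound follows from (13), because $\operatorname{rank}T\le r^c$, $\operatorname{rank}T_i\le r^{c-1}$ and $\operatorname{rank}E_i\le q$. ∎

*Iteration.* Let $\delta=\epsilon/4$ and take $c$ from Lemma 4. Choose an integer $r_0\ge2$ with $r_0^\delta\ge2c$. We construct patterns $M_i$ of size $K_i$, and integers $r_i\ge r_0$, such that
$$\operatorname{rank}M_i\le r_i,\qquad\ell(M_i)\le K_i^{2\delta}. \tag{14}$$
Let $M_0$ be the identity matrix of size $K_0=r_0$. The XOR of all the bits is a code for it, so (14) holds for $i=0$.

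Given $M_i$, take $B$ from Lemma 4 with $q=r_i$, and let $M_{i+1}$ be the pattern given by Lemma 5. Then $K_{i+1}=r_iK_i^c$, and
$$
\begin{aligned}
\operatorname{rank}M_{i+1}&\le c\,r_i^{c+\delta}+c\,r_i^c\le2c\,r_i^{c+\delta}\le r_i^{c+2\delta},\\
\ell(M_{i+1})&\le c\,r_i^\delta K_i^{2\delta c}\le r_i^{2\delta}K_i^{2\delta c}=K_{i+1}^{2\delta}.
\end{aligned}
$$
Thus (14) holds for $i+1$ with $r_{i+1}=\lfloor r_i^{c+2\delta}\rfloor\ge r_i$.

The ratios $x_i=\log K_i/\log r_i$ satisfy
$$x_{i+1}\ge\frac{1+cx_i}{c+2\delta}.$$
The right side is an increasing contraction in $x_i$ with fixed point $1/(2\delta)$. Hence $\liminf_i x_i\ge1/(2\delta)$, and we can fix $i$ with $x_i\ge1/(3\delta)$. For this $i$, both the rank and the code length of $M_i$ are at most $K_i^{3\delta}$.

Finally, let $K\ge K_i^3$, and let $e$ be the least integer with $K_i^e\ge K$. Let $M$ be a principal $K\times K$ submatrix of $M_i^{\otimes e}$. Its rank and code length are at most
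$$K_i^{3\delta e}\le(K_iK)^{3\delta}\le K^{4\delta}=K^\epsilon.$$
This completes the proof. ∎

### D. Proof of Theorem IV.2

Take a pattern $M$ from Th. IV.1 whose rank $r$ and code length $\ell$ are at most $K^{\epsilon/2}$.

*a) Gaussian channel.* Set all $h_{kc}=1$. Set $h_{kj}=1$ if $M_{kj}=1$, and $h_{kj}=a$ otherwise, where
$$a^2=K(P+2)(1+P)^K.$$
Fix $R<\mathsf C(P/2)/\ell$. Each source uses a Gaussian codebook of rate $R$ and power $1/K$. The relay applies the index code bitwise to the messages. It sends the result with a Gaussian codebook of rate $\ell R$ and power just below $P$. The codebooks are drawn independently, so for every fixed message tuple the transmitted sequences are independent and i.i.d. Gaussian.

Destination $k$ decodes in three steps.

i) It decodes all $W_j$ with $M_{kj}=0$, treating the other signals as noise. This is a Gaussian multiple access channel with noise variance at most $P+2$ and received power $a^2/K$ per user. Each user has SNR at least $(1+P)^K$, so every sum-rate constraint allows at least $K\mathsf C(P)>KR$.

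ii) It subtracts these codewords and decodes the relay's codeword. The remaining sources and the noise have total variance at most 2, so the rate $\ell R<\mathsf C(P/2)$ is decodable.

iii) It applies the index decoder to obtain $W_k$.

The standard random coding argument gives deterministic codes that meet the power constraints. Since $\mathsf C(P/2)\ge\mathsf C(P)/2$, the rate $K^{-\epsilon}\mathsf C(P)$ is achievable for every user once $K^{\epsilon/2}>2$.

For the converse, $P\ge1$ gives $\mathsf C(P)\ge1/2$. Hence
$$\mathsf C(4K^2P)\le\mathsf C(P)+\log(2K)\le\big(1+2\log(2K)\big)\mathsf C(P).$$
The bound (4a), with all $t_j=1$, proves the claim once $1+2\log(2K)\le K^{\epsilon/2}$.

*b) High SNR channel.* Set all $n_{kc}=n$. Set $n_{kj}=n$ if $M_{kj}=1$, and $n_{kj}=m=(K+2)n$ otherwise. Divide each input into segments of $n$ bits, numbered $0,\dots,K+1$ from the top. A link of strength $m$ passes every segment unchanged. A link of strength $n$ moves segment 0 to position $K+1$ and discards the rest.

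Source $j$ writes only in segment $j$, and the relay writes only in segment 0. Destination $k$ then receives, without overlap, the bits of the relay and of every source $j$ with $M_{kj}=0$. In $\ell$ channel uses, each source sends an $n$-bit message and the relay sends the $n\ell$ bits of the index code. Every user achieves rate $n/\ell\ge K^{-\epsilon}n$. The converse is (4b).

*The factor $K$.* Consider any channel (1) or (2). Giving all the other messages to destination $k$ shows that $R_k$ is at most $\mathsf C\big((|h_{kk}|+|h_{kc}|)^2P\big)$, or $\max\{n_{kk},n_{kc}\}$, respectively. This rate is achieved when the other sources are silent and the relay encodes only $W_k$, which is a superposition scheme. Thus $R_k\le\Sigma_0$ for every $k$, and $\Sigma^*\le K\Sigma_0$.

Parts a) and b) give $\Sigma^*/\Sigma_0\ge K^{1-2\epsilon}$ for all large $K$. Since $\epsilon$ is arbitrary, the last claim follows. ∎

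### E. Proof of Theorem IV.4

Let $\tau=\lfloor\log_3\sqrt P\rfloor$, so that $\mathsf C(P)-O(1)\le\tau\log3\le\mathsf C(P)$. Let the pairs $(\xi_i,\eta_i)$ be independent and uniform on $\{(0,0),(1,0),(0,1)\}$, and put
$$U=\sum_{i=0}^{\tau-1}3^i\xi_i,\qquad V=\sum_{i=0}^{\tau-1}3^i\eta_i.$$
Both have modulus less than $\sqrt P$. Ternary and balanced ternary expansions are unique, so
$$H(U-V)=\tau\log3,\qquad H(U)=H(V)=H(U+V)=\tau\big(\log3-\tfrac23\big).$$

Let $R_1=R_2$. The relay uses a random codebook drawn i.i.d. from the law of $(U,V)$ and indexed by $W_1\oplus W_2$. The sources use independent Gaussian codebooks.

Destination 1 decodes $W_2$ on its second antenna if $R_2<\mathsf C(P)$. By (11), it decodes $W_1\oplus W_2$ on its first antenna if $R_1<\tau\log3-\kappa$. It then knows $W_1$. Destination 2 is symmetric.

Destination 3 treats $U+Z_3$ as noise. With a Gaussian input it supports every rate below
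$$I(X_3;Y_3)=h(Y_3)-h(U+Z_3)\ge h(X_3+Z_3)-h(Z_3)-H(U)=\mathsf C(P)-H(U)\ge\tfrac23\tau.$$
The same holds for destinations 4 and 5. These are the stated rates. The weighted sum in (6) equals
$$\Big(6+\frac{20}{3\log3}\Big)\mathsf C(P)-O(1),$$
and the coefficient is $10.206\ldots>10.2$. ∎
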